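# OrthoGen Revisited: A Pathwise Proof of Quasi-Oracle Efficiency for Time-Varying Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of potential outcomes can help to plan a course of treatment, provided that they tolerate errors in their nuisance functions. Garriga et al. (2026a) prove such a guarantee for their learner OrthoGen. Their proof passes through a summation by parts, two auxiliary objectives and the derivative of a remainder formula. We give a proof that needs none of these. (1) We compare the OrthoGen score with the unobserved oracle score *of the same patient*. By a classical identity from missing-data theory, the difference is a weighted sum of products of two conditionally independent residuals, so one conditioning gives the exact bias. (2) We apply this comparison to the derivative of the score. This yields quasi-oracle efficiency and double robustness with the original assumptions and constants, and it also yields Neyman-orthogonality. The argument is self-contained and includes causal identification.

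## 1 Introduction

Many therapies consist of repeated decisions, each made in light of the patient's response so far. To compare two treatment plans, a clinician may need the probability of a rare adverse outcome as well as the average outcome. This calls for the *conditional distributional potential outcome* (CDPO), the law of the outcome under a plan given the patient's history. OrthoGen (Garriga et al., 2026a) fits a generative model to this law. Its main theorem bounds the error of the fitted model by a second-stage error plus products of nuisance errors. ***Our goal is a simpler proof of this theorem at full strength.***

The difficulty is that each weight in the objective contains all earlier propensity estimates. An early propensity error could therefore interact with every later outcome model. The theorem says that the bound only needs to pair errors from the *same stage*.

Three lines of work bear on this fact. **(1)** *Orthogonal learning* turns a bias bound into a bound for the fitted model, but does not supply the stagewise pairing. **(2)** *Observed-data calculations* supply the pairing by rearranging the objective or by solving a recursion for its bias. **(3)** *Full-data calculations* avoid both devices, but were developed for finite-dimensional estimation with missing data. We combine (1) and (3).

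① The OrthoGen score is a combination of observed and imputed scores whose coefficients sum to one. We can therefore subtract the oracle score from each term. The stagewise products are then visible before any expectation is taken (→ Lemma 1).

② The comparison holds for any test function, so we apply it directly to the derivative of the score. Neyman-orthogonality (→ Theorem 1) and the quasi-oracle bound (→ Theorem 2) each follow in a few lines.

Altogether, the proof of the main theorem takes four displayed calculations, Eqs. (7), (8), (10) and (11). It assumes no result from Garriga et al. (2026a).

## 2 Related work

Further references are in Appendix A.

**(1) Orthogonal learning.** Foster & Syrgkanis (2023) bound the error of a two-stage learner through curvature, a Taylor expansion and Young's inequality. Melnychuk & Feuerriegel (2025) obtain such a bound for generative models with a single treatment, and Garriga et al. (2026a) extend it to treatment sequences. ⇒ *We keep this step, because the curvature assumption of the theorem is stated at the Taylor point.*

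**(2) Observed-data remainders.** Product remainders for the longitudinal g-formula appear in Luedtke et al. (2017, Lemma 1) and Rotnitzky et al. (2017). Díaz et al. (2023) and Ran et al. (2026, App. A.5) argue through a backward recursion for the error. Garriga et al. (2026a) use summation by parts. ⇒ *The remainder formula in Eq. (5) is known. Our derivation needs neither device.*

**(3) Full-data identities.** Under censoring or monotone coarsening, an augmented weighted estimating function can be written as its full-data version plus a sum of corrections (Robins & Rotnitzky, 1992; Tsiatis, 2006, Ch. 10). Zhang et al. (2013) treat departure from a treatment regime as monotone coarsening. ⇒ *Eq. (4) is this identity in the present setting, and the idea belongs to those authors. Our contribution is the proof of the OrthoGen guarantees built on it.*

**Research gap.** We know of no earlier proof of the OrthoGen bound that compares the objective with the oracle directly.

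## 3 Problem setting

**Notation.** Expectations are over a fresh trajectory, with all fitted objects held fixed. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a function $\varphi$ of an outcome $y$ and a history $H$, we set

$$
\|\varphi\|_{p,2}=\Big\|\Big(\int \varphi(y,H)^2\,dy\Big)^{1/2}\Big\|_p .
$$

**Setup.** Fix an origin $t$, a horizon $\tau\ge1$ and treatments $a_t,\dots,a_{t+\tau-1}$. Stage $k$ means time $t+k$, and sums run over $k=0,\dots,\tau-1$. Let $H_k$ be the history just before the treatment $A_{t+k}$. Thus $H_{k+1}$ determines $(H_k,A_{t+k})$, and $H_\tau$ determines the final outcome $Y=Y_{t+\tau}$. Put

$$
I_k=\mathbf 1\{A_{t+k}=a_{t+k}\},\qquad \pi_k=P(I_k=1\mid H_k).
$$

**Estimand.** Let $Y^{(k)}=Y_{t+\tau}[a_{t+k:t+\tau-1}]$ be the outcome when the plan is imposed from stage $k$ onward, with $Y^{(\tau)}=Y$. The CDPO is the law of $Y^{(0)}$ given $H_0$.

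**Identifiability.** Throughout, we work under the causal assumptions of Garriga et al. (2026a). For each $k<\tau$, they give:

- **(C1)** *Consistency:* $Y^{(k)}=Y^{(k+1)}$ on $\{I_k=1\}$.
- **(C2)** *Positivity:* $\pi_k>0$ almost surely.
- **(C3)** *Exchangeability:* $I_k$ and $Y^{(k)}$ are independent given $H_k$.

By (C2), we may write $\mathbb E[Z\mid H_k,I_k=1]=\mathbb E[I_kZ\mid H_k]/\pi_k$.

> **Oracle risk.** Each model $g$ in a class $\mathcal G$ has a score $\ell_g(y,h_0)$, such as a log-likelihood or an evidence lower bound. The target $g^\star\in\mathcal G$ maximizes
>
> $$\mathcal L(g)=\mathbb E\big[\ell_g(Y^{(0)},H_0)\big].\tag{1}$$

**Outline.** Section 4 identifies the law of each $Y^{(k)}$. Section 5 states the pathwise comparison and the two theorems. Section 6 compares our proof with earlier ones.

## 4 Recursive g-computation

The *continuation densities* are defined from observed data. The last one, $\xi_{\tau-1}(\cdot\mid H_{\tau-1})$, is the density of $Y$ given $H_{\tau-1}$ and $I_{\tau-1}=1$. The earlier ones are

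$$
\xi_k(y\mid H_k)=\mathbb E\big[\xi_{k+1}(y\mid H_{k+1})\mid H_k,I_k=1\big].\tag{2}
$$

For a measurable test function $f(y,h_0)$, we write

$$
F_k=f(Y^{(k)},H_0),\qquad m_k=\int f(y,H_0)\,\xi_k(y\mid H_k)\,dy .
$$

When $f$ is a score, $F_0$ is the oracle score and $F_\tau$ is the observed score.

**Proposition 1.** *For each $k<\tau$, $\xi_k(\cdot\mid H_k)$ is a conditional density of $Y^{(k)}$ given $H_k$. Hence $\mathbb E[F_k\mid H_k]=m_k$ wherever $\mathbb E[|F_k|\mid H_k]<\infty$.*

This is the g-formula of Robins (1986), in the form used by Garriga et al. (2026a). The proof is in Appendix B.1.

## 5 OrthoGen along a single trajectory

Let $\hat\eta=(\hat\pi,\hat\xi)$ be any working nuisances. Each $\hat\pi_k\in(0,1]$ is a function of $H_k$, and each $\hat\xi_k(\cdot\mid H_k)$ is a density. Define $\hat m_k$ like $m_k$, with $\hat\xi_k$ in place of $\xi_k$, and set

$$
r_k=I_k/\hat\pi_k,\qquad w_0=1,\qquad w_{k+1}=w_kr_k .
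$$

In the original notation, $w_k=\widehat R^{\bar a}_{t:t+k-1}$.

> The population OrthoGen objective is $\mathcal L(g;\hat\eta)=\mathbb E[\Phi_{\hat\eta}(\ell_g)]$, where
>
> $$\Phi_{\hat\eta}(f)=w_\tau F_\tau+\sum_k w_k(1-r_k)\,\hat m_k .\tag{3}$$

We call $f$ *integrable for $\hat\eta$* if the terms of Eq. (3) and the variables $w_kF_0$, $0\le k\le\tau$, are defined and integrable. A term with $w_k=0$ is read as zero. For bounded weights, this only asks that $F_0$ and the terms of Eq. (3) have finite expectations.

**Lemma 1 (Pathwise comparison).** *If $f$ is integrable for $\hat\eta$, then almost surely*

$$
\Phi_{\hat\eta}(f)-F_0=\sum_k w_k\underbrace{(1-r_k)}_{\text{treatment residual}}\ \underbrace{(\hat m_k-F_k)}_{\text{outcome residual}},\tag{4}
$$

*and consequently*

$$
\mathbb E[\Phi_{\hat\eta}(f)]-\mathbb E[F_0]=\sum_k\mathbb E\Big[w_k\Big(1-\frac{\pi_k}{\hat\pi_k}\Big)(\hat m_k-m_k)\Big].\tag{5}
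$$

The proof is in Appendix B.2. Consistency alone gives Eq. (4). Exchangeability then allows each residual to be replaced by its conditional mean.

### 5.1 Theoretical properties

We number the two theorems as in Garriga et al. (2026a). For the first, take a model path $s\mapsto g_s$ with $g_0=g^\star$. Perturb the true nuisances $\eta=(\pi,\xi)$ along $\eta_u=(1-u)\eta+u\tilde\eta$. Derivatives at zero are taken from the right.

**Theorem 1 (Neyman-orthogonality).** *For all paths that are admissible in the sense of Appendix B.3,*

$$
\frac{d}{du}\Big|_{u=0}\ \frac{d}{ds}\Big|_{s=0}\ \mathcal L(g_s;\eta_u)=0 .
$$

The proof is in Appendix B.3.

For the main theorem, let $\hat g\in\mathcal G$ be the fitted generator and let $\|\cdot\|_{\mathcal G}$ be the discrepancy on the model class. The second-stage error is

$$
\mathrm{Opt}=\sup_{g\in\mathcal G}\mathcal L(g;\hat\eta)-\mathcal L(\hat g;\hat\eta).
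$$

**Theorem 2 (Quasi-oracle efficiency and double robustness).** *Suppose that $\hat\pi_k\ge\varepsilon>0$ almost surely for all $k$, and that Assumption 1 in Appendix B.4 holds with constants $\alpha$ and $B$. Then*

$$
\|\hat g-g^\star\|_{\mathcal G}^2\le\frac4\alpha\,\mathrm{Opt}+\frac{4B^2}{\alpha^2}\,S^2,
\qquad
S=\sum_k\varepsilon^{-(k+1)}\,\|\hat\pi_k-\pi_k\|_4\,\|\hat\xi_k-\xi_k\|_{4,2}.\tag{6}
$$

The proof is in Appendix B.4. The hypotheses and constants are those of the explicit bound in the appendix of Garriga et al. (2026a). Their main-text form follows from $\varepsilon^{-(k+1)}\le\varepsilon^{-\tau}$.

**Remark 1 (Exact and rate double robustness).** Suppose that at each stage either $\hat\pi_k=\pi_k$ or $\hat\xi_k=\xi_k$. Then Eq. (5) gives $\mathcal L(g;\hat\eta)=\mathcal L(g)$ for every integrable score, and the nuisance term in Eq. (6) disappears.

For rates, fix $\alpha,B,\varepsilon,\tau$ and let the hypotheses hold with probability tending to one. Suppose that $\mathrm{Opt}=O_P(\rho_n^2)$ and that the two nuisance errors at stage $k$ are $O_P(\beta_{k,n})$ and $O_P(\gamma_{k,n})$. Then

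$$
\|\hat g-g^\star\|_{\mathcal G}=O_P\Big(\rho_n+\sum_k\beta_{k,n}\gamma_{k,n}\Big).
$$

This is the oracle rate $\rho_n$ whenever the sum is $O(\rho_n)$.

## 6 Evaluation

We compare the proofs by the steps that they require.

**The original proof.** Table 1 lists the steps behind Theorem 2. We claim no gain in the first and last rows.

*Table 1: Steps in the proof of Theorem 2.*

| Step | Garriga et al. (2026a) | This paper |
|---|---|---|
| Identification by backward induction | used | used |
| Summation by parts into increments $m_{k+1}-m_k$ | used | not needed |
| Showing that the weighted increments have mean zero | used | not needed |
| Auxiliary objectives $\mathcal L(g;(\hat\pi,\xi))$ and $\mathcal L(g;\eta)$ | used | not needed |
| Conditioning on $H_k$ to obtain the product of errors | used | used |
| Differentiating the remainder formula | used | not needed |
| Second Hölder estimate for the weights | used | not needed |
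| Cauchy–Schwarz, Hölder, Taylor and Young | used | used |

For Theorem 1, the original proof computes the $\xi$-derivative and the $\pi$-derivative separately. The latter needs another summation by parts and the product rule for the cumulative weights. We read the result off Eq. (5).

**Proofs by recursion.** One could instead adapt the error recursion of Díaz et al. (2023) or Ran et al. (2026). That route still needs Proposition 1, and it then derives and unrolls a second recursion for the bias. In our proof, Eq. (2) is used only for identification, and each stage of the bias is handled separately.

**What any proof must contain.** The bias bound cannot be bypassed, because Theorem 2 implies it. Let $f$ be integrable for $\hat\eta$, with $\mathbb E[F_0]=0$ and $\|f\|_{4,2}<\infty$, and put $b=\mathbb E[\Phi_{\hat\eta}(f)]$. The unnormalized scores $\ell_\theta=\theta f-\theta^2/2$, $\theta\in\mathbb R$, give

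$$
\mathcal L(\theta)=-\theta^2/2,\qquad \mathcal L(\theta;\hat\eta)=\theta b-\theta^2/2 .
$$

The maximizers are $0$ and $b$. On the segment between them, Assumption 1 holds with $\alpha=1$ and $B=\|f\|_{4,2}$, and $\mathrm{Opt}=0$. Theorem 2 thus gives $|b|\le2S\|f\|_{4,2}$. This is why we simplify the derivation of the bias.

**Conclusion.** The guarantees of OrthoGen follow from a comparison on a single trajectory. Its score differs from the oracle score by one product of residuals per stage, and the two residuals are independent given the history at that stage.

## Appendix A: Extended related work

**Doubly robust learning.** Bang & Robins (2005) construct doubly robust longitudinal estimators from iterated regressions. Chernozhukov et al. (2022) treat general nested functionals through recursive Riesz representers. Luedtke & Fukumizu (2025) prove finite-sample bounds for doubly robust generative models with a single treatment. Garriga et al. (2026b) study survival outcomes under treatment sequences, using a stability condition on the second-stage regression.

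**Orthogonality from product remainders.** It is well known that a product remainder implies Neyman-orthogonality; see Karim (2026) for an exposition with a single treatment. Appendix B.3 applies this principle.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

It suffices to show that $\mathbb E[F_k\mid H_k]=m_k$ for every $f\ge0$. Put $m_\tau=F_\tau$, so that the claim holds at $k=\tau$. If it holds at $k+1$, then

$$
\begin{aligned}
\mathbb E[F_k\mid H_k]
&=\mathbb E[F_k\mid H_k,I_k=1]
=\mathbb E[F_{k+1}\mid H_k,I_k=1]\\
&=\mathbb E[m_{k+1}\mid H_k,I_k=1]=m_k .
\end{aligned}\tag{7}
$$

The first two steps are (C3) and (C1). The third conditions on $H_{k+1}$, which determines $(H_k,I_k)$. The last is the definition of $\xi_k$ together with Tonelli's theorem. ∎

### B.2 Proof of Lemma 1

Since $w_k(1-r_k)=w_k-w_{k+1}$, the coefficients in Eq. (3) sum to $w_0=1$. Hence

$$
\Phi_{\hat\eta}(f)-F_0=w_\tau(F_\tau-F_0)+\sum_kw_k(1-r_k)(\hat m_k-F_0).\tag{8}
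$$

If $w_k\ne0$, where $0\le k\le\tau$, then $I_0=\dots=I_{k-1}=1$, so $F_0=F_k$ by (C1). This turns Eq. (8) into Eq. (4). It also shows that $w_kF_k=w_kF_0$ and $w_kr_kF_k=w_{k+1}F_0$ are integrable.

Now condition the $k$th term of Eq. (4) on $H_k$. The factors $w_k$ and $\hat m_k$ become constants, and $r_k$ is independent of $F_k$ by (C3). The conditional mean of $r_k$ is $\pi_k/\hat\pi_k$. On $\{w_k>0\}$, that of $F_k$ is $m_k$ by Proposition 1. Eq. (5) follows. ∎

### B.3 Neyman-orthogonality

Take $f=\dot\ell:=\partial_s\ell_{g_s}|_{s=0}$. A subscript $u$ marks quantities computed from $\eta_u$, and $\tilde m_k$ is computed from $\tilde\xi_k$. We call the paths *admissible* if the following hold for all small $u\ge0$.

- **(a)** The function $\dot\ell$ is integrable for $\eta_u$, and $\partial_s\mathcal L(g_s;\eta_u)|_{s=0}=\mathbb E[\Phi_{\eta_u}(\dot\ell)]$.
- **(b)** The variables $Z_{k,u}=w_{k,u}(1-r_{k,u})(\tilde m_k-m_k)$ have an integrable envelope that does not depend on $u$.

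**Interpretation.** Garriga et al. (2026a) assume an unspecified local envelope that justifies differentiation under the expectation. Conditions (a) and (b) spell out what we use of it: $Z_{k,u}$ is the derivative of the $k$th augmentation term in the direction $\tilde\xi-\xi$.

The integrability of $w_{k,u}F_0$ in (a) is no extra restriction. Indeed, $w_{k,u}\le(1-u)^{-k}w_{k,0}$. By (C1) and (C3), $\mathbb E[w_{k,0}|F_0|]$ does not depend on $k$, so it equals $\mathbb E|w_{\tau,0}F_\tau|$. This is finite when the first term of Eq. (3) is integrable at the true nuisances.

**Proof of Theorem 1.** Since $m_{k,u}-m_k=u(\tilde m_k-m_k)$, condition (a) and Eq. (5) give

$$
\partial_s\mathcal L(g_s;\eta_u)\big|_{s=0}
=\mathbb E[F_0]+u\sum_k\mathbb E\Big[w_{k,u}\Big(1-\frac{\pi_k}{\pi_{k,u}}\Big)(\tilde m_k-m_k)\Big].\tag{9}
$$

The $k$th integrand equals $\mathbb E[Z_{k,u}\mid H_k]$, so it has an integrable envelope by (b). It tends to zero as $u\downarrow0$, because $\pi_{j,u}\to\pi_j>0$ for every $j$. By dominated convergence, the right side of Eq. (9) is $\mathbb E[F_0]+o(u)$. Its derivative at $u=0$ is therefore zero. ∎

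### B.4 Double robustness and quasi-oracle efficiency

Write $d=\|\hat g-g^\star\|_{\mathcal G}$.

**Assumption 1 (Regularity of the target model).** There is a model path $(g_s)_{s\in[0,1]}$ from $g^\star$ to $\hat g$ with the following properties, where $\psi(s)=\mathcal L(g_s;\hat\eta)$ and $\dot\ell=\partial_s\ell_{g_s}|_{s=0}$.

- **(i)** The function $\psi$ is $C^2$, the map $s\mapsto\mathcal L(g_s)$ has a right derivative at $0$, and derivatives pass under the expectations and integrals. That is, $\dot\ell$ is integrable for $\hat\eta$, $\psi'(0)=\mathbb E[\Phi_{\hat\eta}(\dot\ell)]$, and $\partial_s\mathcal L(g_s)|_{s=0}=\mathbb E[\dot\ell(Y^{(0)},H_0)]$.
- **(ii)** $\partial_s\mathcal L(g_s)|_{s=0}\le0$.
- **(iii)** For some $\alpha>0$, we have $\psi''(\bar s)\le-\alpha d^2$ at the point $\bar s$ in Taylor's formula $\psi(1)=\psi(0)+\psi'(0)+\tfrac12\psi''(\bar s)$.
- **(iv)** For some $B<\infty$, we have $\|\dot\ell\|_{4,2}\le Bd$.

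These are conditions (i)–(iv) of Assumption 1 in Garriga et al. (2026a), in our notation.

**Proof of Theorem 2.** Apply Lemma 1 to $f=\dot\ell$, and let $b$ be the left side of Eq. (5). We use $w_k/\hat\pi_k\le\varepsilon^{-(k+1)}$, Cauchy–Schwarz in $y$, and Hölder's inequality with exponents $(4,4,2)$:

$$
|b|\le\sum_k\varepsilon^{-(k+1)}\,
\mathbb E\Big[|\hat\pi_k-\pi_k|\int|\hat\xi_k-\xi_k|\,|\dot\ell|\,dy\Big]
\le S\,\|\dot\ell\|_{2,2}\le BSd .\tag{10}
$$

The last step uses $\|\dot\ell\|_{2,2}\le\|\dot\ell\|_{4,2}$ and (iv).

By (i) and (ii), $\psi'(0)=b+\mathbb E[F_0]\le b$. Since $g^\star\in\mathcal G$, we also have $\psi(0)-\psi(1)\le\mathrm{Opt}$. Condition (iii) and Young's inequality now give

$$
\frac\alpha2d^2\le\psi(0)-\psi(1)+\psi'(0)\le\mathrm{Opt}+BSd\le\mathrm{Opt}+\frac\alpha4d^2+\frac{B^2S^2}{\alpha}.\tag{11}
$$

Subtracting $\alpha d^2/4$ and multiplying by $4/\alpha$ proves Eq. (6). ∎

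**Remark 2 (Weaker moment conditions).** The proof uses only $\|\dot\ell\|_{2,2}\le Bd$, so a second moment suffices in (iv). If (iv) is kept as stated, the exponents $(2,4,4)$ in Eq. (10) give Eq. (6) with the smaller propensity error $\|\hat\pi_k-\pi_k\|_2$.
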